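# Validation of Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a classifier trained on all available labeled data can be validated without a test set at most sample sizes, whatever the learning algorithm and the distribution. The method uses earlier classifiers from the same algorithm and some unlabeled inputs. With $u$ unlabeled inputs, its mean squared error, averaged over sample sizes $1,\dots,n$, is $O(n^{-1/2}+1/(u+1))$. We prove that no method has a better rate. The first term remains even if the input distribution is known exactly, and the second shows that the task is impossible without unlabeled data.

## 1 Introduction

Many deployed classifiers are retrained as labels accumulate. A fraud detector, for example, is refit as disputed transactions are resolved. Each version uses every label collected so far, so there is no test set for it when it is released. Unlabeled inputs are usually plentiful. The training procedure may be a neural network, a search over pipelines, or anything else for which no useful complexity or stability bound is known. We would still like to know the error rate of the current version.

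Some validation methods rely on stability. Leave-one-out estimates are accurate if removing an example rarely changes a prediction [1], [2]. See [3] and [4] for the role of stability in cross-validation. Progressive validation [5] needs no assumption on the learner, but it estimates the average error of past classifiers rather than the error of the current one.

Other methods use unlabeled data. Fukunaga and Kessell [6] average estimated class probabilities over unlabeled inputs, which requires good estimates of those probabilities. Disagreement bounds [7], [8], [9] validate a reference model and add the rate at which it differs from the model trained on all data. They are no tighter than that rate, which need not vanish. Bax [10] infers a bound for a committee from bounds for its members. Jiang et al. [11] equate error with disagreement under a calibration assumption.

For general learners, the known results are negative. Gastpar et al. [12], [13] ask which algorithms have errors that can be estimated from the training sample, and they exhibit algorithms for which this is impossible. Luo and Barber [14] prove limits on assumption-free black-box tests. Parities give a simple example of the type used in [12]. Given $t$ uniform inputs labeled by a random parity on $t+1$ bits, with probability above $1/2$ exactly two parities are consistent. A learner that outputs one of them has error $0$ or $1/2$ with equal odds, and unlabeled data cannot tell which.

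So no guarantee for all learners can hold at a prescribed sample size. In the example, however, a few more labels end the uncertainty. This leaves a basic question open. Can one learner and one distribution defeat validation at most sample sizes, or can every learner usually be validated?

This paper answers the question and finds the exact rate. Without unlabeled data, some learners defeat every validation method at a constant fraction of the sample sizes. With $u$ unlabeled inputs, the best achievable mean squared error, averaged over sample sizes $1,\dots,n$, is
$$\Theta\left(\frac1{\sqrt n}+\frac1{u+1}\right).$$
One black-box method attains this rate for all learners, distributions, and numbers of classes. Its bound has no stability, complexity, calibration, or disagreement term. To our knowledge, no earlier method had even a vanishing error in this generality.

Like disagreement bounds, the method tests classifiers trained on part of the data and compares them with the current classifier on unlabeled inputs. It combines the earlier classifiers into a surrogate for the labels. The surrogate may predict labels poorly. However, whenever it misjudges a classifier, the next batch of examples tends to move it toward the true class probabilities, and it has only a bounded distance to move. This potential argument is familiar from regularity lemmas, private query release, and multicalibration [15], [16], [17]. We handle the wait for the next batch by interleaving copies of the method, as in delayed prediction [18].

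The matching lower bound takes more work. Its distributions resemble sparse superposition codes [19], with random codebook sizes. Its analysis uses a random conditioning argument of the kind found in [20] and [21].

Section 2 gives definitions and recalls some inequalities. Section 3 develops the validation method, and Section 4 proves that it is optimal. Section 5 treats other sampling schemes and losses. Section 6 evaluates the bound numerically, and Section 7 lists some remaining questions.

## 2 Definitions and Basic Bounds

Let $\mathcal X$ be a measurable input space and $\mathcal Y$ a finite label set. Examples $(X_i,Y_i)$ are drawn independently from an unknown distribution $P$. Let $S_t$ be the first $t$ examples.

A *learner* maps each $S_t$ to a classifier $g_t:\mathcal X\to\mathcal Y$. Apart from measurability, it is unrestricted. It may depend on $t$, on the order of the examples, and on a random seed. Its error rate is
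$$L_t=\Pr_{(X,Y)\sim P}\{g_t(X)\ne Y\}.$$
This is a random variable: the error of the classifier actually produced.

A *validator* outputs an estimate $\hat L_t$. It sees $S_t$, the classifiers $g_0,\dots,g_t$, and unlabeled inputs $X'_1,\dots,X'_u$. These inputs are drawn independently from the input distribution and are not shown to the learner. The validator sees no labeled example beyond $S_t$. Define
$$R(n,u)=\sup_{\text{learner}}\ \inf_{\text{validator}}\ \sup_P\ \frac1n\sum_{t=1}^n \mathbb E(\hat L_t-L_t)^2,$$
where the first supremum includes the choice of $\mathcal X$ and $\mathcal Y$. This order allows the validator to be tailored to the learner. Our lower bounds hold despite that freedom, and our upper bounds do not use it.

We use three standard inequalities.

* **Hoeffding** [22]. The mean of $m$ independent variables, each in an interval of length $b$, differs from its expectation by more than $\gamma$ with probability at most $2e^{-2m\gamma^2/b^2}$.
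* **Paley–Zygmund.** If $T\ge0$ has positive mean and $0\le a<1$, then $\Pr\{T>a\,\mathbb ET\}\ge(1-a)^2(\mathbb ET)^2/\mathbb ET^2$.
* **Ville.** A nonnegative supermartingale that starts at $1$ ever reaches $v$ with probability at most $1/v$.

We write $\log$ for the base-two logarithm and $I(\cdot\,;\cdot)$ for mutual information in bits. The letter $c$ denotes a positive absolute constant that may change between uses.

## 3 Validation for Arbitrary Learners

A *surrogate* $h$ assigns to each input $x$ a probability vector $h(x,\cdot)$ on $\mathcal Y$. Fix a batch length $m\ge1$, and let $h_0,\dots,h_{m-1}$ assign the uniform vector to every input. For $t\ge0$, define the residual
$$r_t=\frac1m\sum_{i=t+1}^{t+m}\Big(\mathbf 1\{Y_i=g_t(X_i)\}-h_t\big(X_i,g_t(X_i)\big)\Big)$$
and the update
$$h_{t+m}(x,\cdot)=\Pi\big(h_t(x,\cdot)+r_t\,\mathbf 1\{\cdot=g_t(x)\}\big),\tag{1}$$
where $\Pi$ is Euclidean projection onto the probability simplex. The estimate is
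$$\hat L_t=1-\frac1u\sum_{i=1}^u h_t\big(X'_i,g_t(X'_i)\big).\tag{2}$$

Two features of the method are worth noting.

1. The surrogate $h_t$ uses only $S_t$ and the classifiers $g_{t-m},g_{t-2m},\dots$. So (2) is available as soon as $g_t$ is trained. If the earlier classifiers were not saved, at most $t/m$ runs of the learner supply them.
2. The learner is not modified, and $g_t$ is trained on all of $S_t$. The same unlabeled inputs may be used at every $t$.

Call a sequence *unimodal* if it is nondecreasing up to some index and nonincreasing afterward.

**Theorem 1 (Mean Squared Error).** *Let $u\ge1$. Let $(p_t)_{t\ge0}$ be a unimodal probability distribution on sample sizes, and let $p^*=\max_t p_t$. For every learner and every $P$,*
$$\sum_t p_t\,\mathbb E(\hat L_t-L_t)^2\le 2mp^*+\frac1m+\frac1{4u}.$$
*In particular, the average over any $w$ consecutive sample sizes is at most $2m/w+1/m+1/(4u)$.*

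*Proof.* Let $\eta(x,y)=\Pr\{Y=y\mid X=x\}$, and use the inner product
$$\langle f,h\rangle=\mathbb E_X\sum_y f(X,y)h(X,y).$$
Identify $g_t$ with the function $\mathbf 1\{y=g_t(x)\}$. Then $\|g_t\|=1$ and $L_t=1-\langle g_t,\eta\rangle$. Define
$$e_t=\langle g_t,\eta-h_t\rangle,\qquad \Phi_t=\|\eta-h_t\|^2\in[0,2].$$
Each $\eta(x,\cdot)$ lies in the simplex, so projection does not increase the distance to it. Therefore
$$\Phi_{t+m}\le\|\eta-h_t-r_tg_t\|^2=\Phi_t-e_t^2+(r_t-e_t)^2.\tag{3}$$

Condition on $S_t$ and the learner's seed. This fixes $g_t$ and $h_t$. The residual $r_t$ is then a mean of $m$ independent variables in $[-1,1]$ with expectation $e_t$, so its variance is at most $1/m$. Similarly, $\hat L_t$ has expectation $L_t+e_t$ and variance at most $1/(4u)$. Taking expectations and using (3),
$$\mathbb E(\hat L_t-L_t)^2\le \mathbb E\Phi_t-\mathbb E\Phi_{t+m}+\frac1m+\frac1{4u}.\tag{4}$$

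Set $p_t=0$ for $t<0$. Then
$$\sum_t p_t(\mathbb E\Phi_t-\mathbb E\Phi_{t+m})=\sum_t(p_t-p_{t-m})\,\mathbb E\Phi_t\le2m\sum_t(p_t-p_{t-1})_+=2mp^*,$$
where the last equality uses unimodality. Multiplying (4) by $p_t$ and summing gives the theorem. ∎

Ignoring small residuals gives a probably approximately correct (PAC) version.

**Theorem 2 (PAC Validation).** *Let $\varepsilon,\delta\in(0,1)$ and $n\ge1$. Take*
$$m=\lceil32\varepsilon^{-2}\ln(8n/\delta)\rceil,\qquad u\ge8\varepsilon^{-2}\ln(8n/\delta).$$
*Apply update (1) if $|r_t|>\varepsilon/2$, and set $h_{t+m}=h_t$ otherwise. For every learner and every $P$, with probability at least $1-\delta$, the inequality $|\hat L_t-L_t|\le\varepsilon$ holds for all but*
$$2m/\varepsilon^2=O\big(\varepsilon^{-4}\ln(8n/\delta)\big)$$
*of the sample sizes $t\le n$.*

*Proof.* Let $\gamma=\varepsilon/4$. Apply Hoeffding's inequality conditionally at each $t\in\{0,\dots,n\}$, and take a union bound. With probability at least $1-\delta$, for all these $t$,
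$$|r_t-e_t|\le\gamma\quad\text{and}\quad|\hat L_t-L_t-e_t|\le\gamma.$$

On this event, an update at $t$ implies $|e_t|>\gamma$, so $\Phi_{t+m}\le\Phi_t$ by (3). If $|\hat L_t-L_t|>\varepsilon$, then $|e_t|>3\gamma$. In that case an update occurs, and $\Phi_{t+m}\le\Phi_t-8\gamma^2$.

The squared distance from a probability vector to the uniform vector is at most $1$, so $\Phi_0,\dots,\Phi_{m-1}\le1$. Each residue class modulo $m$ therefore contains at most $1/(8\gamma^2)=2/\varepsilon^2$ exceptions. ∎

## 4 Lower Bounds for All Validators

In this section we construct learners whose errors remain uncertain at many sample sizes. There are two constructions, with a common form.

Labels are $\pm1$. The input contains blocks of $\pm1$ coordinates, and block $j$ has $2^{d_j}$ coordinates. One coordinate $\theta_j$ in each block is *relevant*. Used as a classifier, a relevant coordinate has error $(1-\alpha)/2$, and every other block coordinate has error $1/2$. The depths $d_j$ are known to the learner and the validator. The positions $\theta_j$ are unknown, and we give them independent uniform priors. A lower bound on average over this prior is also a lower bound for the worst $P$.

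The learner computes the posterior probability that each block coordinate is relevant. It outputs a coordinate whose probability is closest to $1/2$. Let $\beta=1/641$, and call a coordinate *ambiguous* if its posterior probability lies in $[\beta,1-\beta]$. If any coordinate is ambiguous, then so is the learner's output. We will show that this happens often when the depths are chosen at random.

### 4.1 One Block

The values of one coordinate on $S_t$ form a *column* in $\{\pm1\}^t$. The data for a block form a list of columns, with the relevant column hidden among uniform decoys.

Let $V$ be a random column, and let $O$ be any finite-valued random variable, representing the other data. Define the score of a column $v$ and the *critical depth* by
$$\rho(v)=2^t\Pr\{V=v\mid O\},\qquad \kappa=\max\{1,\lceil\log\rho(V)\rceil\}.$$
Independently of $(V,O)$, draw $d$ uniformly from $\{1,\dots,D\}$. Form a list of $2^d$ columns by placing $V$ at a uniform position $\theta$ and filling the other positions with independent uniform columns. By Bayes' rule, given $O$ and the list, the posterior probability of a position is proportional to the score of its column.

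**Lemma 1 (Critical Depth).** *If $D\ge8(\mathbb E\log\rho(V)+2)$, then*
$$\Pr\{d=\kappa\text{ and position }\theta\text{ is ambiguous}\}\ge\frac1{160D}.$$

*Proof.* Let
$$F(s)=\Pr\{\rho(V)\le s\mid O\}=2^{-t}\sum_v\rho(v)\mathbf 1\{\rho(v)\le s\}.$$
Then $F(s)\le s$. So the negative part of $\log\rho(V)$ has mean at most $\int_0^\infty2^{-z}dz<2$, and its positive part has mean at most $D/8$. Hence
$$\Pr\{\rho(V)<1/8\}\le\tfrac18,\qquad\Pr\{\log\rho(V)>D\}\le\tfrac18.$$
Also $\Pr\{F(\rho(V))<1/2\}\le1/2$, since $F$ is the conditional distribution function of $\rho(V)$. With probability at least $1/4$, none of these three events occurs.

Fix such a value of $(V,O)$. Then $\kappa\le D$, so $d=\kappa$ with probability $1/D$. Suppose that $d=\kappa$, and let $W=2^\kappa\ge2$. Then
$$W/16\le\rho(V)\le W,\qquad F(W)\ge1/2.$$

Let $T$ be the sum of the $W-1$ decoy scores, and let $T'$ be the sum of those that are at most $W$. The mean of $T'$ is $\mu=(W-1)F(W)\ge W/4$. By independence, $\mathbb ET'^2\le\mu^2+W\mu\le5\mu^2$. The Paley–Zygmund inequality gives $T\ge T'\ge W/8$ with probability at least $1/20$. Since $\mathbb ET=W-1$, Markov's inequality gives $\Pr\{T>40W\}\le1/40$.

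So with probability at least $1/40$ we have $W/8\le T\le40W$. In that case
$$\frac1{641}\le\frac{\rho(V)}{\rho(V)+T}\le\frac89,$$
and position $\theta$ is ambiguous. Multiplying $1/4$, $1/D$, and $1/40$ proves the lemma. ∎

### 4.2 Few Unlabeled Inputs

**Theorem 3 (Need for Unlabeled Data).** *For all $n\ge1$ and $u\ge0$, we have $R(n,u)\ge c/(u+1)$.*

*Proof.* Let $\alpha=1/(2\sqrt{u+1})$ and $D=8(n+2)$. Use $D$ blocks, with depths drawn independently and uniformly from $\{1,\dots,D\}$. The label is always $+1$. Given the relevant positions, all coordinates are independent. Relevant coordinates have mean $\alpha$, and the others have mean zero.

Fix $t\le n$. Apply Lemma 1 to each block, with $O$ constant. Its hypothesis holds because $\rho\le2^t$. The blocks are independent, so some coordinate is ambiguous with probability at least $1-e^{-1/160}$. By averaging, we can fix the depths so that this probability, averaged over $t=1,\dots,n$, is still at least $1-e^{-1/160}$. This fixes the learner.

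Condition on a sample $S_t$ for which the learner outputs an ambiguous coordinate $i$ of block $j$. For any value of $\theta_j$, the block-$j$ part of the unlabeled data has $\chi^2$ divergence
$$(1+\alpha^2)^u-1\le e^{1/4}-1<0.36$$
from the uniform distribution. So its total variation distance from uniform is at most $0.3$. The same holds for mixtures over $\theta_j$. The other blocks remain independent of block $j$ under the posterior. Hence the laws of the unlabeled data under $\theta_j=i$ and under $\theta_j\ne i$ are within total variation distance $0.6$.

Both alternatives have posterior probability at least $\beta$, so every test between them errs with probability at least $0.4\beta$. Their values of $L_t$ differ by $\alpha/2$. Rounding $\hat L_t$ to the nearer value is such a test, so $|\hat L_t-L_t|\ge\alpha/4$ with probability at least $0.4\beta$. The average squared error is therefore at least $c\alpha^2$. ∎

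### 4.3 Known Input Distribution

To make unlabeled data useless, the input distribution must not depend on $\theta$. All information then passes through one label, and the blocks are dependent under the posterior. Identifying one relevant coordinate helps to identify others, so many blocks might be ambiguous together at only a few sample sizes. To rule this out, we bound how far information about one block can move the critical depth of another.

The tool is a maximal inequality for information densities, of the type used by Barron [23]. The appendix gives a proof.

**Lemma 2 (Range of a Log Posterior).** *On a finite probability space, let $V$ be a random variable and let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_q$ be $\sigma$-fields. Let $\ell_s$ be $\log\Pr\{V=v\mid\mathcal F_s\}$ evaluated at $v=V$. Then*
$$\mathbb E\big[\max_s\ell_s-\min_s\ell_s\big]\le2I(V;\mathcal F_q\mid\mathcal F_0)+7.$$

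Here is the construction. Fix an integer $M$ with $1\le M\le\sqrt n$, and let $D=\lceil8(n/M+2)\rceil$. Then
$$8n/M\le D\le25n/M.\tag{5}$$
Independently draw $k$ uniformly from $\{0,\dots,M-1\}$ and $d_1,\dots,d_M$ uniformly from $\{1,\dots,D\}$. These parameters are known to the learner and the validator.

The input consists of $M$ blocks and $k$ further coordinates. All coordinates are independent fair signs. The label is the majority of $4M+1$ votes:

* the $M$ relevant coordinates, and
* $3M+1$ auxiliary votes. The first $k$ are the further input coordinates. The rest are fair signs, drawn afresh for each example and never observed.

The input is uniform on a cube for every $\theta$. Each vote has correlation
$$\alpha=\binom{4M}{2M}2^{-4M}\ge\frac1{\sqrt{8M}}\tag{6}$$
with the label. Every block coordinate that is not relevant is independent of the label.

**Lemma 3 (Frequent Ambiguity).** *For each $t\le n$, some coordinate is ambiguous with probability at least $cM^2/n$. The probability is over the parameters, $\theta$, and $S_t$.*

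*Proof.* Let $V_1,\dots,V_M$ be the relevant columns and $B_1,\dots,B_{3M+1}$ the auxiliary columns. They are independent and uniform, and the label column $\mathbf Y$ is a symmetric function of them. Let $\Lambda_j$ be the list of columns in block $j$; its length determines $d_j$. The data outside block $j$ are
$$O_j=\big(k,\mathbf Y,B_{\le k},(\Lambda_i)_{i\ne j}\big).$$
Let $\kappa_j$ be the critical depth for $(V_j,O_j)$. Let $K$ count the blocks $j$ for which $d_j=\kappa_j$ and $\theta_j$ is ambiguous. We bound the first two moments of $K$.

*First moment.* Let $Q_j=(B_{\le M},(V_i)_{i\ne j})$. Given $Q_j$, the remaining $2M+2$ voting columns are independent. So their separate conditional mutual informations with $\mathbf Y$ sum to at most the entropy of $\mathbf Y$, which is at most $t$. By symmetry these mutual informations are equal. Since $V_j$ is independent of $Q_j$,
$$I(V_j;\mathbf Y,Q_j)=I(V_j;\mathbf Y\mid Q_j)\le n/M.\tag{7}$$
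We can generate $O_j$ from $(\mathbf Y,Q_j)$ and independent randomness. Since $V_j$ is uniform,
$$\mathbb E\log\rho(V_j)=I(V_j;O_j)\le n/M.$$
So Lemma 1 applies to each block, and
$$\mathbb EK\ge\frac M{160D}.\tag{8}$$

*Pairs of blocks.* Suppose that $M\ge2$, and consider blocks 1 and 2. The data outside both are
$$O=\big(k,\mathbf Y,B_{\le k},\Lambda_{\ge3}\big).$$
For $j=1,2$, generate $\Lambda_j$ as follows. Place $V_j$ at a uniform position in a master list of $2^D$ columns, with independent uniform decoys elsewhere. Cut the master list into consecutive segments of length $2^a$, and let $\Lambda_j^{(a)}$ be the segment that contains this position. Set $\Lambda_j=\Lambda_j^{(d_j)}$. This gives the correct joint distribution.

Fix all randomness except $d_1$ and $d_2$. Then $\kappa_1$ is a function of $d_2$ alone, and $\kappa_2$ is a function of $d_1$ alone. Consider the pairs $(a,b)\in\{1,\dots,D\}^2$ with $a=\kappa_1(b)$ and $b=\kappa_2(a)$. In such a pair, $b$ determines $a$, and $b$ is a value taken by $\kappa_2$. Therefore
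$$\Pr\{d_1=\kappa_1,\ d_2=\kappa_2\}\le\frac1{D^2}\,\mathbb E\,\big|\{\kappa_2(a):1\le a\le D\}\big|.\tag{9}$$

Apply Lemma 2 to $V_2$ with the following filtration. Start with $O$. Reveal the master list for block 1, and then reveal the binary digits of the position of $V_1$, most significant first. After $D-a$ digits, the conditional law of $V_2$ equals its law given $(O,\Lambda_1^{(a)})$. This is because the revealed digits and the columns outside the segment are jointly independent of $(V_2,O,\Lambda_1^{(a)})$. In particular, the final conditional law is the law given $(O,V_1)$.

It follows that each $\kappa_2(a)$ equals $\max\{1,\lceil t+\ell_s\rceil\}$ for some $s$. The number of distinct values is thus at most $\max_s\ell_s-\min_s\ell_s+2$. By Lemma 2 and (9),
$$\Pr\{d_1=\kappa_1,\ d_2=\kappa_2\}\le\frac{2I(V_2;V_1\mid O)+9}{D^2}.\tag{10}$$

*Averaging over $k$.* For a fixed value of $k$, exchanging $V_1$ with $B_{k+1}$ preserves the joint law of the voting columns and leaves $(V_2,O)$ unchanged. Using this symmetry, the chain rule, and (7),
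$$\begin{aligned}
I(V_2;V_1\mid O)&=\frac1M\sum_{i=0}^{M-1}I(V_2;B_{i+1}\mid\mathbf Y,B_{\le i},\Lambda_{\ge3})\\
&=\frac1M\,I(V_2;B_{\le M}\mid\mathbf Y,\Lambda_{\ge3})\\
&\le\frac1M\,I(V_2;\mathbf Y,Q_2)\le\frac n{M^2}.
\end{aligned}$$
Since $M^2\le n$, the right side of (10) is at most $11n/(M^2D^2)$. The same bound holds for every pair of blocks.

*Second moment.* Each $\kappa_j$ is independent of $d_j$, so $\Pr\{d_j=\kappa_j\}\le1/D$. By (5),
$$\mathbb EK^2\le\frac MD+\frac{11n}{D^2}\le\frac{3M}D.$$
This also holds for $M=1$, when there are no pairs. Together with (8) and (5), it gives
$$\Pr\{K>0\}\ge\frac{(\mathbb EK)^2}{\mathbb EK^2}\ge\frac M{3\cdot160^2D}\ge\frac{cM^2}n.\qquad∎$$

**Theorem 4 (Known Input Distribution).** *In each statement below, labels are binary, inputs are uniform on a known cube, and the learner is deterministic.*

1. *For every $n\ge1$, there is a learner such that every validator has, for some $P$,*
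$$\frac1n\sum_{t=1}^n\mathbb E(\hat L_t-L_t)^2\ge\frac c{\sqrt n}.$$
2. *For every $0<\varepsilon\le1/15$ and $n\ge\varepsilon^{-4}$, there is a learner such that every validator has, for some $P$,*
$$\sum_{t=1}^n\Pr\{|\hat L_t-L_t|>\varepsilon\}\ge c\,\varepsilon^{-4}.$$

*Proof.* Sum Lemma 3 over $t$. We can fix $k,d_1,\dots,d_M$ so that the expected number of sizes $t\in\{1,\dots,n\}$ with an ambiguous coordinate is at least $cM^2$. This fixes the learner, without reference to any validator.

Unlabeled inputs are independent of $(\theta,S_t)$, so they do not change the posterior. When the learner's output is ambiguous, $L_t$ takes two values that differ by $\alpha/2$, each with posterior probability at least $\beta$.

For the first statement, take $M=\lfloor\sqrt n\rfloor$, so that $M^2\ge n/4$. When the output is ambiguous, every estimate has conditional mean squared error at least $\beta(1-\beta)\alpha^2/4$. By (6), this is at least $c/\sqrt n$.

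For the second, take $M=\lfloor1/(200\varepsilon^2)\rfloor$. Then $1\le M\le\sqrt n$, and $\alpha/2>2\varepsilon$ by (6). When the output is ambiguous, every estimate misses by more than $\varepsilon$ with conditional probability at least $\beta$. Finally, $M^2\ge c\varepsilon^{-4}$. ∎

Taking $\delta=1/n$ in Theorem 2 gives $O(\varepsilon^{-4}\ln n)$ expected exceptions. The second statement shows that this is optimal up to the logarithm. For squared error, the bounds match.

**Theorem 5 (Minimax Rate).** *For all $n\ge1$ and $u\ge0$,*
$$c\left(\frac1{\sqrt n}+\frac1{u+1}\right)\le R(n,u)\le\frac5{\sqrt n}+\frac1{2(u+1)}.$$

*Proof.* Theorems 3 and 4 give the lower bound. For $u\ge1$, apply Theorem 1 to sizes $1,\dots,n$ with $m=\lceil\sqrt{n/2}\rceil$. Then $2m/n+1/m\le2\sqrt{2/n}+2/n\le5/\sqrt n$. For $u=0$, output $1/2$. ∎

## 5 Extensions

The same arguments cover other ways of collecting data and other losses. For the upper bounds in this section, assume that $u\ge1$.

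### 5.1 Other Sampling Schemes

If the horizon is unknown, use batch length $2^j$ to form the estimates at sizes $4^j\le t<4^{j+1}$. By Theorem 1, these sizes contribute at most $5\cdot2^j$ to the total squared error, plus $1/(4u)$ each. So a single validator satisfies, for every $n$,
$$\frac1n\sum_{t=1}^n\mathbb E(\hat L_t-L_t)^2\le\frac{10}{\sqrt n}+\frac1{4u}.$$

If a classifier is released once every $m$ examples, sum (4) along one residue class. Over any $J$ consecutive releases, the average squared error is at most $2/J+1/m+1/(4u)$. No extra training runs are needed.

Theorem 1 also applies to a single classifier trained on a random number $N$ of examples, where $N$ is independent of the data. For example, if labels arrive by a Poisson process until a deadline, then $N$ is Poisson with some mean $\lambda$. This distribution is unimodal with $p^*=O(\lambda^{-1/2})$. For $\lambda\ge1$, taking $m=\lceil\lambda^{1/4}\rceil$ gives
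$$\mathbb E(\hat L_N-L_N)^2=O(\lambda^{-1/4}+1/u),$$
uniformly over learners and distributions. So the impossibility at a fixed sample size disappears under Poisson sampling.

### 5.2 Bounded Losses

Let $|\mathcal Y|\ge2$, and let $f_t(x,y)\in[0,1]$ be the loss of the model trained on $S_t$, so that $L_t=\langle f_t,\eta\rangle$. For the worst such loss, the minimax rate is
$$\Theta\left(\min\left\{1,\ \sqrt{\frac{\ln|\mathcal Y|}n}+\frac1{u+1}\right\}\right).$$

For the upper bound, let $\hat L_t$ be the mean of $\sum_yh_t(x,y)f_t(x,y)$ over the unlabeled inputs. Let $r_t$ be the mean, over the next $m$ examples, of the observed loss minus this predicted loss. Replace (1) by
$$h_{t+m}(x,y)\propto h_t(x,y)\,e^{4r_tf_t(x,y)}.$$
Set $e_t=\langle f_t,\eta-h_t\rangle$, and let $\Phi_t=\mathbb E_X\,\mathrm{KL}(\eta(X,\cdot)\,\|\,h_t(X,\cdot))$, in nats. Hoeffding's lemma [22] states that $\ln\mathbb Ee^{sZ}\le s\,\mathbb EZ+s^2/8$ for $Z\in[0,1]$. It gives
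$$\Phi_{t+m}\le\Phi_t-4r_te_t+2r_t^2=\Phi_t-2e_t^2+2(r_t-e_t)^2.$$
The initial potentials are at most $\ln|\mathcal Y|$, so
$$\sum_{t=0}^n\mathbb Ee_t^2\le\frac m2\ln|\mathcal Y|+\frac{n+1}m.$$
Take $m=\lceil\sqrt{n/\ln|\mathcal Y|}\,\rceil$ if $\ln|\mathcal Y|\le n$, and output $1/2$ otherwise.

For the lower bound, use $b=\min\{n,\lfloor\log|\mathcal Y|\rfloor\}$ independent copies of the construction in Section 4.3, with $M=\lfloor\sqrt{n/b}\rfloor$. The label is the vector of their $b$ labels. A prediction names one copy and a sign, and it has loss one if the sign is wrong for that copy. By Lemma 3, each copy independently has an ambiguous coordinate with probability at least $c/b$. So some copy has one with constant probability. The proof of Theorem 4 then gives average squared error at least $c\sqrt{b/n}$. Theorem 3 supplies the other term.

### 5.3 Real-Valued Labels

Suppose that $Y\in[0,1]$ and that the loss $f_t(x,y)\in[0,1]$ is 1-Lipschitz in $y$. With $f'_t$ denoting the derivative in $y$,
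$$f_t(x,y)=f_t(x,0)+\int_0^1f'_t(x,s)\,\mathbf 1\{y>s\}\,ds.$$
Let $\eta(x,s)=\Pr\{Y>s\mid X=x\}$. Let surrogates take values in the set of survival functions on $[0,1]$, which is a closed convex subset of $L^2[0,1]$ with diameter one.

Define $r_t$ and $\hat L_t$ from predicted losses, as in Section 5.2. Update by adding $r_tf'_t$ and projecting onto this set. Since $\|f'_t\|\le1$, the bound on $\Phi_{t+m}$ in (3) holds with $e_t=\langle f'_t,\eta-h_t\rangle$. So Theorem 1 holds with the same constants.

## 6 Numerical Results

The table evaluates Theorem 1 for $u=10{,}000$ unlabeled inputs and a range of $w$ consecutive sample sizes. The values are worst-case guarantees over all learners and distributions.

| Range $w$ | Batch length $m$ | Bound on root mean squared error |
|---|---|---|
| $10^4$ | 71 | 0.169 |
| $10^6$ | 707 | 0.054 |
| $10^8$ | 7071 | 0.018 |

In each row, the unlabeled sample accounts for less than a tenth of the squared bound. In general, on the order of $\sqrt w$ unlabeled inputs suffice for mean squared error $O(w^{-1/2})$.

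## 7 Discussion

We have determined how accurately an arbitrary learner can be validated when it trains on every available label. Unlabeled data separate a constant error from a vanishing one. The guarantees are for most sample sizes, or for a random sample size. They do not identify the exceptional sizes, and the parity example shows that exceptions are unavoidable.

Our lower bound concerns sizes $1,\dots,n$. It does not show that Theorem 1 is optimal for a short range of sizes far from the origin. In particular, we do not know whether the Poisson rate $\lambda^{-1/4}$ can be improved.

Another direction is adaptation. The learners in Section 4 seek out the classifier whose error is least certain, and ordinary learners should be easier to validate. It would be useful to have one validator that keeps the guarantee of Theorem 1 and approaches the accuracy of a full test set when the learner is stable.

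## Appendix

### Proof of Lemma 2 from Section 4

Let $\mathcal I=I(V;\mathcal F_q\mid\mathcal F_0)=\mathbb E(\ell_q-\ell_0)$. Take an atom $A$ of $\mathcal F_s$ and a value $v$ with $\Pr\{V=v\mid A\}>0$. Sum over the atoms $A'\subseteq A$ of $\mathcal F_{s+1}$ with $\Pr\{V=v\mid A'\}>0$. By Bayes' rule,
$$\mathbb E\big[2^{\ell_s-\ell_{s+1}}\mid V=v,A\big]=\sum_{A'}\Pr\{A'\mid V=v,A\}\frac{\Pr\{V=v\mid A\}}{\Pr\{V=v\mid A'\}}=\sum_{A'}\Pr\{A'\mid A\}\le1.$$
So $2^{\ell_0-\ell_s}$ is a nonnegative supermartingale for the filtration generated by $V$ and $\mathcal F_s$.

Ville's inequality gives $\Pr\{\ell_0-\min_s\ell_s\ge z\}\le2^{-z}$. Integrating over $z\ge0$,
$$\mathbb E\big[\ell_0-\min_s\ell_s\big]\le2.\tag{11}$$
In particular, $\mathbb E(\ell_q-\ell_0)_+\le\mathcal I+2$.

For $z\ge1$, let $\tau$ be the first $s$ with $\ell_s-\ell_0\ge z$. Given that $\tau$ exists, optional stopping and Markov's inequality give $2^{\ell_\tau-\ell_q}<2$ with probability at least $1/2$. Hence
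$$\Pr\{\max_s\ell_s-\ell_0\ge z\}\le2\Pr\{\ell_q-\ell_0>z-1\}.$$
Integrating over $z\ge1$, and bounding the probability by one for $z<1$,
$$\mathbb E\big[\max_s\ell_s-\ell_0\big]\le1+2(\mathcal I+2).$$
Adding (11) gives $2\mathcal I+7$. ∎
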